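# How Much Does a Gain Function Magnify the Error of Leakage Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $g$-vulnerability of a black-box system can be estimated by reducing it to a Bayes vulnerability. The reduction multiplies the error by a factor that depends on $g$ and can be exponentially large. We ask how much of this magnification is unavoidable. For $n\le k\ln k$ third-party samples from a channel with $k$ outputs, we determine the minimax error for every gain function. Up to absolute constants, it is
$$\max_{1\le j\le L}(j/L)^2E_j+E_0/\sqrt n,\qquad L=\big\lceil\sqrt{n\ln k/k}\,\big\rceil,$$
where $E_j$ is the distance of the prior vulnerability from the polynomials of degree $j$. For an adversary with $t$ tries, the reduction magnifies the error by a binomial coefficient, while the true factor is of order $\sqrt t$. No fixed input distribution improves on this, but a new randomized pre-processing does. At fixed accuracy and for large $k$, it needs $\Theta(k/\ln k)$ queries, against $\Theta(tk/\ln k)$ third-party samples and $\Theta(tk)$ queries for methods that learn the attack.

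## 1 Introduction

When a system is too complex to analyze, its leakage has to be measured from input-output pairs. The quantity to be measured depends on the adversary, whose goal is described in quantitative information flow by a gain function $g$ [1]. It is therefore useful to know which adversaries are expensive to assess.

Romanelli, Chatzikokolakis, Palamidessi and Piantanida [2] introduced black-box estimation for general $g$. They consider two scenarios: the pairs come from a third party, or the analyst chooses the inputs. For each, they give a pre-processing that writes the $g$-vulnerability as $\alpha$ times a Bayes vulnerability, where $\alpha=\sum_{w,x}\pi_xg(w,x)$. They note that the additive error of the Bayes problem is magnified by $\alpha$. For $t$ tries among $d$ secrets, $\alpha=\binom{d-1}{t-1}$.

This factor belongs to one reduction. In this paper we ask what magnification belongs to $g$ itself, and whether it is the same in the two scenarios. We work with large observable domains, as [2] does. Our range $n\le k\ln k$ extends to the point where a uniform source has displayed all of its $k$ outputs.

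### 1.1 Our contribution

- We determine the minimax error from third-party samples for each gain function (Theorem 1). No smoothness is assumed, and the constants do not depend on $g$ or on the numbers of secrets and guesses.
- We show that the magnification for $t$ tries is of order $\sqrt t$, for every $d\ge 2t$ (Theorem 4).
- We give a pre-processing that removes the dependence on $t$ when inputs can be chosen (Theorem 5). Methods that train and then validate a classifier cannot obtain this saving (Proposition 7).

### 1.2 Related work

The approach of [2] extends the Bayes vulnerability estimators of Cherubin et al. [3]. Its guarantees are upper bounds in terms of the size of the class of attacks. Issa, Wagner and Kamath [4] bound the sample complexity of a different measure, maximal leakage.

The closest sharp results concern two secrets. Jiao, Han and Weissman [5] obtain the rate $\sqrt{k/(n\ln n)}$ for the $L_1$ distance, and hence for the binary Bayes error. Jiao et al. [6] show that learning the classifier is harder by a logarithmic factor. Logarithmic savings of this kind go back to Valiant and Valiant [7]. We use the method of polynomial approximation and moment matching of [8, 9], including the reweighting of priors in [9]. Lemma 12 is a version of a lemma in [5].

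General results exist for sums of a scalar function, under regularity assumptions, in the multinomial model [10] and the Gaussian model [11]. Polyanskiy and Wu [12] express the risk for separable functionals as an optimization over pairs of priors, which must then be solved for each problem and sample size. In our setting each term is an arbitrary continuous function of a posterior of arbitrary dimension. Theorem 1 gives the risk explicitly, through one sequence that depends on neither $n$ nor $k$.

Levi, Ron and Rubinfeld [13] separated sampling from querying for the problem of testing whether many distributions are equal. Two of our tools come from query complexity. One is the output law of amplitude estimation [14]. The other is the use of amplified Chebyshev polynomials to create zeros of high order, in the spirit of [15].

## 2 Preliminaries

### 2.1 Quantitative information flow

Let $\mathcal X$ be a finite set of secrets, $\Delta$ the set of distributions on it, and $\mathcal Y$ a set of $k\ge2$ observables. For a bounded gain function $g$ and $u\in\mathbb R_+^{\mathcal X}$, put $V_g(u)=\sup_w\sum_xu_xg(w,x)$ and $|u|=\sum_xu_x$. On $\Delta$, the function $V_g$ is the prior vulnerability. The posterior vulnerability of a prior $\pi$ and a channel $C$ is
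$$V_g(\pi,C)=\sum_yV_g\big((\pi_xC_{xy})_x\big)=\sum_yP_Y(y)\,V_g(P_{X|y}).$$
The $t$-tries gain $g_t$ has the $t$-subsets of $\mathcal X$ as guesses, and $g_t(w,x)=\mathbf 1[x\in w]$. We write $V_t$ for $V_{g_t}$. Thus $V_t(u)$ is the sum of the $t$ largest entries of $u$.

### 2.2 Polynomial approximation

Let
$$E_j=E_j(V_g)=\min_{\deg Q\le j}\ \max_{p\in\Delta}|V_g(p)-Q(p)|,$$
where degree means total degree. We use three classical facts [16].

- **Duality.** If a continuous function $h$ on a compact set has uniform distance $\delta>0$ from a subspace, then some signed measure of total variation $1$ annihilates the subspace and integrates $h$ to $\delta$.
- **V. Markov's inequality.** If $\varphi(z)=\sum_i\varphi_iz^i$ has degree at most $b$ and $|\varphi|\le1$ on $[0,1]$, then
$$|\varphi_i|\le(2b)^{2i}/(2i)!,\quad\text{so}\quad|\varphi(z)|\le\cosh\big(2b\sqrt{|z|}\big)\ \text{ for } z\in\mathbb C.\tag{1}$$
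- **Bernstein's inequality.** If $\deg\varphi\le b$ and $|\varphi|\le1$ on $[-1,1]$, then $|\varphi'(v)|\le b/\sqrt{1-v^2}$ there.

Unless stated otherwise, $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $c$ is a small positive absolute constant. We write $T_D$ for the Chebyshev polynomial of degree $D$.

## 3 Estimating g-vulnerability: statistical bounds

### 3.1 Main definitions

An estimator $\widehat V$, possibly randomized, receives $n$ independent pairs with law $\pi_xC_{xy}$. Its best worst-case error is
$$R_n(g)=\inf_{\widehat V}\ \sup_{\pi,C}\ \mathbb E\,\big|\widehat V-V_g(\pi,C)\big|.$$
Define
$$L=\Big\lceil\sqrt{n\ln k/k}\,\Big\rceil,\qquad\Phi_g(L)=\max_{1\le j\le L}(j/L)^2E_j.$$
For $n\le k\ln k$, the binary Bayes rate of [5] is of order $1/L$. We therefore define the *magnification* of $g$ as
$$\kappa(g)=\sup\{L\cdot R_n(g):\ k\ge2,\ 1\le n\le k\ln k\}.$$

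### 3.2 Bounds on the estimation accuracy

The following theorem is proved in Appendix B.

**Theorem 1.** *For every gain function $g$, every $k\ge2$ and every $1\le n\le k\ln k$,*
$$R_n(g)\asymp\Phi_g(L)+\frac{E_0}{\sqrt n}.$$
*In particular, $\kappa(g)\asymp E_0+\sup_{j\ge1}jE_j$.*

Informally, observables of probability about $(j/L)^2/k$ reveal the moments of their posteriors up to degree $j$ and no further. Together, $k$ such observables have mass $(j/L)^2$, and on that mass the error is $E_j$.

The terms with $j<L$ are needed. The quadratic vulnerability $\sum_xp_x^2$ has $E_j=0$ for $j\ge2$, yet its error is of order $L^{-2}$. The proof uses only the continuity of $V_g$ on $\Delta$, so it also covers quantities such as conditional entropy.

### 3.3 Sample complexity

Let $M_g(\varepsilon)$ be the least $n$ with $R_n(g)\le\varepsilon$, and let $D_g(\varepsilon)$ be the least integer $L\ge1$ with $\Phi_g(L)\le\varepsilon$. The latter is finite because $E_j\to0$.

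**Corollary 2.** *Fix $g$ and $0<\varepsilon<cE_1$. For all sufficiently large $k$,*
$$D_g(\varepsilon/c)^2\,\frac{k}{\ln k}\ \lesssim\ M_g(\varepsilon)\ \lesssim\ D_g(c\varepsilon)^2\,\frac{k}{\ln k}.$$

This follows by applying Theorem 1 at $n=\lfloor L^2k/\ln k\rfloor$, with $L=D_g(\varepsilon/c)-1\ge1$ and with $L=D_g(c\varepsilon)$.

### 3.4 Multiple guesses

We now evaluate the formula for the adversary of the first experiment in [2], with any number of tries. The proofs are in Appendix C.

**Proposition 3.** *$E_j(V_t)\lesssim\sqrt t/j$ for all $j,t\ge1$ and any number of secrets.*

**Theorem 4.** *If $|\mathcal X|\ge2t$ and $n\le k\ln k$, then*
$$R_n(g_t)\asymp\min\{1,\sqrt t/L\}.$$
*Hence $\kappa(g_t)\asymp\sqrt t$. The upper bound holds for any number of secrets. For $k$ above an absolute constant, the lower bound holds even if $\pi$ is a known uniform distribution on $2t$ secrets and the inputs are drawn independently from any fixed distribution $q$.*

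For large $k$, the sample complexity is therefore of order $tk/(\varepsilon^2\ln k)$. When $d=2t$, the factor $\alpha$ is exponential in $t$, while $\kappa\asymp\sqrt t$.

## 4 From many tries to few via pre-processing

Suppose now that the analyst knows $\pi$ and chooses the inputs. The channel pre-processing of [2] draws them from a distribution determined by $g$ and $\pi$, so Theorem 4 applies to it. We avoid that bound by choosing the input distribution at random, once, before making any query.

### 4.1 Secret pre-processing

**Algorithm 1** (with an integer parameter $1\le s\le t$).

1. Form $S\subseteq\mathcal X$ by keeping each secret independently with probability $s/t$. If $\pi(S)=0$, return $1$.
2. Draw $n$ inputs from $\pi_S=\pi(\cdot\mid S)$ and query the channel on them.
3. Compute an estimate $\widehat V_s$ of $V_s(\pi_S,C)$ as in Theorem 4.
4. Return $1-\frac ts\,\pi(S)\,(1-\widehat V_s)$.

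**Correctness.** The algorithm rescales the probability that the adversary fails. The next theorem, proved in Appendix D, shows that this is accurate for every prior.

**Theorem 5.** *For all $\pi$, $C$ and $s\le t$,*
$$\mathbb E_S\Big|\big(1-V_t(\pi,C)\big)-\tfrac ts\,\pi(S)\big(1-V_s(\pi_S,C)\big)\Big|\le\sqrt{2/s}.$$

**Estimation error.** The multiplier $\frac ts\pi(S)$ has mean $1$, so the total expected error is $O(1/\sqrt s+\sqrt s/L)$. The first term is absent when $s=t$. Taking $s=\min\{t,L\}$ gives the first part of the next corollary. The second part is proved in Appendix C.2.

**Corollary 6.** *With $n\le k\ln k$ queries, $V_t(\pi,C)$ can be estimated with expected error $O(L^{-1/2})$, for every $t$, $\pi$ and $C$. For $k$ above an absolute constant and $\pi$ uniform on $2t$ secrets, every adaptive estimator has worst-case error $\gtrsim1/L$.*

Thus $O(k/(\varepsilon^4\ln k))$ queries suffice for every $t$, once $k$ is large in terms of $\varepsilon$.

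### 4.2 Comparison of the methods

The estimators of [2] learn a rule $f$ from observables to guesses, and then estimate its gain $V(f)=\sum_{x,y}\pi_xC_{xy}g(f(y),x)$ without bias. Choosing the inputs does not help such methods here (see Appendix D).

**Proposition 7.** *Let $\pi$ be uniform on $2t$ secrets. For every procedure that outputs a rule $f$ after $n$ adaptive queries, there is a channel with*
$$V_t(\pi,C)-\mathbb E\,V(f)\gtrsim\min\{1,\sqrt{tk/n}\}.$$

Empirical gain maximization matches this bound, since the sets $\{(x,y):x\in f(y)\}$ form a class of VC dimension at most $tk$. The table gives the worst-case costs for a fixed small $\varepsilon$, $|\mathcal X|\ge2t$ and large $k$. Its constants depend only on $\varepsilon$.

| | Third-party samples | Chosen inputs |
|---|---|---|
| Learn an attack, then validate it | $\Theta(tk)$ | $\Theta(tk)$ |
| Best estimator | $\Theta(tk/\ln k)$ | $\Theta(k/\ln k)$ |

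## 5 Conclusion and future work

With third-party samples and a large observable domain, the cost of estimating the posterior vulnerability is determined by how well polynomials approximate the prior vulnerability. The ability to choose inputs can reduce this cost by an unbounded factor.

We have not found a formula for general $g$ with chosen inputs, or for $n>k\ln k$. For many tries with chosen inputs, the dependence on accuracy lies between $\varepsilon^{-2}$ and $\varepsilon^{-4}$. We have not optimized the constants or tested the estimators experimentally.

## A Auxiliary results

**Polarization.** Let $Q$ have degree at most $r$, with $|Q|\le A$ on $\Delta$. Extend it to a homogeneous polynomial $\tilde Q$ of degree $r$, and put
$$U(x_1,\dots,x_r)=\frac1{r!}\sum_{I\subseteq[r]}(-1)^{r-|I|}\,\tilde Q\Big(\sum_{i\in I}e_{x_i}\Big).$$
By the polarization identity, $U$ has mean $Q(p)$ on $r$ independent samples from $p$. Also $|U|\le A(2r)^r/r!\le A(2e)^r$.

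**Two priors.** Suppose that under two priors the data have laws at total variation distance $o(1)$. Suppose also that the target has mean absolute deviation $o(\gamma)$ from two respective constants that differ by at least $\gamma$. Then the minimax error is $\gtrsim\gamma$ [17, Section 2.7.4]. Below, $o(\cdot)$ refers to $k\to\infty$, uniformly in all other parameters.

Write $\mathrm{Poi}(u)$ for a vector of independent Poisson counts with means $u_x$. Given their total, these counts, listed in random order, form an i.i.d. sample from $u/|u|$.

**Lemma 8.** *Let $\mu_0,\mu_1$ be distributions on $\{u\ge0:|u|\le N/20\}$ with equal moments up to total degree $N$. The corresponding mixtures of $\mathrm{Poi}(u)$ are at total variation distance at most $e^{-N/2}$.*

*Proof.* A count vector $s$ has probability $\sum_r(-|u|)^ru^s/(r!\,s!)$. The terms with $r+|s|\le N$ have equal means under $\mu_0$ and $\mu_1$. The absolute values of the other terms, summed over $r$ and $s$, give
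$$\sum_{i>N}(2|u|)^i/i!\le e^{2e|u|-N}\le e^{-N/2}.\qquad\square$$

**Lemma 9 (noisy copies).** *For each integer $b\ge1$ and $p\in[0,1]$ there is a random $\hat p\in[0,1]$ with the following properties. It takes values in a finite set independent of $p$, and its point probabilities are polynomials in $p$ of degree at most $b$. For $v\ge1/b$,*
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|\ge v\big)\lesssim\min\{1,b^2p\}\,(bv)^{-10}.$$
*Moreover, $\hat p=0$ when $p=0$.*

*Proof.* We use the law from [14]. Let $M=\lceil b/19\rceil$ and $p=\sin^2a$. Choose $l\in\{0,\dots,M-1\}$ with probability $F(a-\pi l/M)$, where $F(z)=(\sin Mz/(M\sin z))^2$ is the normalized Fejér kernel. Output $\sin^2(\pi l/M)$.

Each output probability is an even trigonometric polynomial in $2a$ of degree less than $M$, and hence a polynomial in $p$ of degree less than $M$. For $p=0$ the output is $0$.

The deviation of the square root is at most the distance $z$ from $a-\pi l/M$ to $\pi\mathbb Z$. The probability of $l$ is $\lesssim\sin^2(Ma)/(Mz)^2$. Summing over $z\ge v$ gives $O(\min\{1,b^2p\}/(bv))$. Finally, let $\hat p$ be the median of $19$ independent outputs. It deviates by at least $v$ only if ten of them do. $\square$

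Consequently $\mathbb E|\sqrt{\hat p}-\sqrt p|^8\lesssim b^{-8}$. Also, for $p\in\Delta$ and $\theta\ge4/b^2$,
$$\sum_{x:\,p_x<\theta/4}\mathbb P(\hat p_x>\theta)\lesssim b^{-8}\theta^{-5}.\tag{2}$$

**Lemma 10.** *Let $\varphi:[0,1]\to[0,1]$ be a polynomial of degree at most $b$ with $\varphi(0)=0$. Let $\psi$ be a polynomial of degree at most $r$ with $|\psi|\le A$ on $\{0,\dots,r\}$. Let $Z$ be a sum of independent Bernoulli variables with means $\varphi(p_x)$, $x\in\mathcal X$. If $b^2r\le j^2$, then $G(p)=\mathbb E\psi(Z)$ is within $A2^{-j}$, on $\Delta$, of a polynomial of degree at most $14j$.*

*Proof.* Newton's formula gives $\psi(Z)=\sum_{i\le r}\psi_i\binom Zi$ with $|\psi_i|\le2^iA$. Hence
$$G(p)=\sum_{i\le r}\psi_i\sum_{|I|=i}\ \prod_{x\in I}\varphi(p_x).$$
For complex $|z|\le2$, (1) gives
$$|\varphi(zp_x)|\le\cosh\big(2b\sqrt{2p_x}\big)-1\le4b^2p_xe^{3b\sqrt{p_x}}.$$
Since $\sum_{x\in I}\sqrt{p_x}\le\sqrt r$ and $i!\le r^i$,
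$$|G(zp)|\le Ae^{3j}\sum_{i\le r}\frac{(8b^2)^i}{i!}\le Ae^{3j}\sum_i\frac{(8j^2)^i}{(i!)^2}\le Ae^{9j}.$$
By Cauchy's estimate, the homogeneous part of $G$ of degree $i$ is at most $Ae^{9j}2^{-i}$ in absolute value on $\Delta$. Discard the parts with $i>14j$, and use $e^9<2^{13}$. $\square$

## B Proofs for the statistical bounds

The affine best approximant of $V_g$ contributes a term of the form $\mathbb E\,a(X)$ to $V_g(\pi,C)$. A sample mean estimates this term with error $O(E_0/\sqrt n)$.

Also $R_n(g)\gtrsim E_0/\sqrt n$. To see this, take two observables whose posteriors maximize and minimize $V_g$, give them probabilities $\frac12\pm c/\sqrt n$ in either order, and apply Le Cam's two-point bound.

Let $h$ be $V_g$ minus its affine best approximant. By these two observations, it suffices to show that
$$F=\sum_yP_Y(y)\,h(P_{X|y})$$
has minimax error $\asymp\Phi:=\Phi_g(L)$. This is trivial if $E_1=0$, so rescale to $\|h\|_\infty=E_1=1$. Then
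$$(1+\ln k)^{-2}\le L^{-2}\le\Phi\le1.\tag{3}$$
For bounded $k$, the sample size is bounded, and the two-point argument applied to $h$ gives error $\asymp1$. We therefore assume that $k$ is large.

The statement about $\kappa$ will follow because $LE_L\le L\Phi\le\sup_jjE_j$, every value of $L$ occurs, and $L/\sqrt n$ is at most $2$ and equals $1$ for $n=1$.

### B.1 Upper bound in Theorem 1

If $L=1$, output $0$. Otherwise $n\asymp L^2k/\ln k$. Let $N=\lfloor c\ln k\rfloor$, and let $J$ be the largest power of two not exceeding $\min\{L,N/2\}$, so that $J\asymp L$. Let $Q_i$ be a best approximant of $h$ of degree $i$, with $Q_1=0$. The index $j$ ranges over $1,2,4,\dots,J/2$.

**Weights.** With $D=\lfloor N/(4j)\rfloor$, define
$$B_j(z)=\frac{z\,(1-T_D(z))}{D^2(1-z)},\qquad G_j(z)=\mathbb P\big[\mathrm{Bin}(4j,B_j(z))>2j\big].$$
The polynomial $B_j$ has degree $D$, maps $[0,1]$ into itself, and fixes $0$ and $1$. Hence $G_j(z)=\sum_{r=1}^N\gamma_{jr}z^r$, with $\sum_r|\gamma_{jr}|\le e^{2N}$ by (1). Moreover, $(1-z)^{2j}$ divides $1-G_j$.

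We have $B_j(e^{-m/N})\le2N/(D^2m)$ and $G_j\le\min\{1,(4B_j)^{2j}\}$. Therefore
$$G_j(e^{-m/N})\lesssim\min\big\{1,\ (j^2/(Nm))^2\big\}.\tag{4}$$
Put $a_j(0)=0$ and $a_j(s)=s-s\sum_r\gamma_{jr}(1-r/N)^{s-1}$ for $s\ge1$. Then $|a_j(s)-s|\le Ne^{2N}$, and
$$\mathbb E\,a_j(\mathrm{Poi}(m))=m\big(1-G_j(e^{-m/N})\big).$$
The right side vanishes to order at least $2j+1$ at $m=0$. Comparing power series shows that $a_j(s)=0$ for $s\le2j$.

**Estimator.** Suppose first that the sample size is $\mathrm{Poi}(n/2)$. Independently for each $y$, we see $n_y\sim\mathrm{Poi}(m_y)$ secrets drawn from $p_y=P_{X|y}$, where $m_y=nP_Y(y)/2$.

If $n_y>2j$, let $U_{jy}$ average the polarization of $Q_{2j}-Q_j$ over $\lfloor n_y/(2j)\rfloor$ disjoint blocks of these secrets. Otherwise put $U_{jy}=0$. Define
$$\widehat F=\frac2n\sum_y\sum_ja_j(n_y)\,U_{jy}.$$

**Bias.** Writing $m=m_y$ and $p=p_y$, the inner sum has mean
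$$mQ_J(p)-m\sum_jG_j(e^{-m/N})\,(Q_{2j}-Q_j)(p).$$
We have $\|Q_{2j}-Q_j\|_\infty\le2E_j\le2L^2\Phi/j^2$ and $E_J\lesssim\Phi$. By (4), the distance of this mean from $mh(p)$ is
$$\lesssim m\Phi+\frac{L^2\Phi}N\sum_j\min\Big\{\frac{Nm}{j^2},\frac{j^2}{Nm}\Big\}\lesssim m\Phi+\frac{L^2\Phi}N,$$
because $j$ runs over powers of two. The total bias is $\lesssim\Phi+kL^2\Phi/(nN)\lesssim\Phi$.

**Variance.** For $n_y>2j$ we have $\mathrm{Var}(U_{jy}\mid n_y)\le e^{O(N)}/n_y$ and $|a_j(n_y)|\le e^{O(N)}n_y$. Also
$$\mathrm{Var}\,a_j(n_y)\le2m_y+e^{O(N)}\,\mathbb P(n_y\ge1)\le e^{O(N)}m_y.$$
By the law of total variance, each inner sum has variance at most $e^{O(N)}m_y$. Thus $\mathrm{Var}\,\widehat F\le e^{O(N)}/n\le k^{-1/2}$ for small $c$. This is $o(\Phi^2)$ by (3).

Finally, clip $\widehat F$ to $[-1,1]$, and output $0$ if the Poisson sample size exceeds $n$. This adds $O(1/n)$ to the error. $\square$

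### B.2 Lower bound in Theorem 1

**Lemma 11.** *For $1\le j\le N$, the constant $1$ has uniform distance at least $\frac12$ from $\mathrm{span}\{v^j,\dots,v^N\}$ on $[v_0,1]$, where $v_0=e^{-5}j^2/N^2$.*

*Proof.* Suppose that $Q-1$ lies in this span and $|Q|\le\frac12$ on $[v_0,1]$. Rescaling (1) to this interval gives $|Q(z)|\le\frac12e^{4j}$ for $|z|\le j^2/N^2$. The maximum principle for $(Q(z)-1)/z^j$ then gives $|Q(v_0)-1|\le e^{4j}e^{-5j}<\frac12$, a contradiction. $\square$

Let $j$ attain the maximum in $\Phi$. Put $N=\lceil4\ln k\rceil$, $\Lambda=N/20$ and $m_0=\Lambda v_0\asymp j^2/\ln k$. Duality gives two signed measures of total variation $1$:

- $\nu$ on $\Delta$, which annihilates polynomials of degree at most $j$ and has $\int h\,d\nu=E_j$;
- $\sigma$ on $[m_0,\Lambda]$, which annihilates $m^j,\dots,m^N$ and has $\int d\sigma\ge\frac12$.

Let $\omega$ be the image of $(m_0/m)\,\sigma(dm)\,\nu(dp)$ under $u=mp$. Then $\|\omega\|\le1$ and $\int|u|\,d|\omega|\le m_0$. A homogeneous polynomial $Q$ of degree $i\le N$ satisfies
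$$\int Q\,d\omega=m_0\int m^{i-1}d\sigma\int Q\,d\nu=0.$$
Indeed, the last integral vanishes if $i\le j$, and the preceding one vanishes if $i>j$. On the other hand, $H(u)=|u|\,h(u/|u|)$, with $H(0)=0$, satisfies $\int H\,d\omega\ge m_0E_j/2$.

Complete the positive and negative parts of $\omega$ to distributions $\mu_1,\mu_0$ by adding equal atoms at $0$. Put $\bar n=L^2k/\ln k\ge n$. Under prior $b\in\{0,1\}$, draw columns $u_1,\dots,u_{k-1}$ independently from $\mu_b$, and add a fixed column $u_k$ of mass $2\bar n$. Dividing by $Z=\sum_y|u_y|$ gives a joint distribution with $F=\sum_yH(u_y)/Z$.

The mean $z=\mathbb EZ$ is the same under both priors, and $2\bar n\le z\le2\bar n+km_0\le3\bar n$. Both $Z$ and $\sum_yH(u_y)$ have standard deviation at most $\Lambda\sqrt k$. As $|F|\le1$, the mean absolute deviation of $F$ from $\mathbb E\sum_yH(u_y)/z$ is $O(\ln^2k/\sqrt k)=o(\Phi)$. The two centres differ by at least
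$$\frac{(k-1)m_0E_j}{6\bar n}\gtrsim(j/L)^2E_j=\Phi.$$

With probability $1-o(1)$, the counts $\mathrm{Poi}(u_y)$ have total at least $n$, and so can simulate the sample. By Lemma 8, the two sample laws are at distance at most $ke^{-N/2}+o(1)=o(1)$. The two-priors bound completes the proof. $\square$

## C Proofs for multiple guesses

### C.1 Proof of Proposition 3

It suffices to obtain error $O(\sqrt t/j)$ with degree $O(j)$, for $j\ge2\sqrt t$. Let $Z(\theta)=\#\{x:p_x>\theta\}$. Then $V_t(p)=\int_0^\infty\min\{t,Z(\theta)\}\,d\theta$, and $Z(\theta)\le t$ for $\theta\ge1/t$. Hence
$$V_t(p)=\sum_x(p_x-1/t)_++\sum_{K=2t,4t,8t,\dots}V^K(p),\qquad V^K(p)=\int_{1/K}^{2/K}\min\{t,Z(\theta)\}\,d\theta.$$

**The first sum.** Approximate it by $\sum_x\mathbb E(\hat p_x-1/t)_+$, using noisy copies with $b=j$. At most $4t$ secrets have $p_x\ge1/(4t)$. Each contributes error $O(\sqrt{p_x}/j+j^{-2})$, for a total of $O(\sqrt t/j)$. By (2), the other secrets contribute $\lesssim\int_{1/t}^\infty j^{-8}\theta^{-5}d\theta\le(\sqrt t/j)^8$.

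**Decomposing $V^K$.** Fix $K$, and put $\ell(p)=\min\{(p-1/K)_+,1/K\}$ and $\zeta_x=\ell(p_x)$. The vector $\zeta$ has at most $K$ nonzero entries.

For a sequence $\chi$ and a nonnegative vector $\xi$, write $\langle\chi,\xi\rangle=\sum_{i\ge1}\chi(i)\xi_{(i)}$, where the entries of $\xi$ are sorted in decreasing order and padded with zeros. Then $V^K=\langle\chi^*,\zeta\rangle$, where $\chi^*(i)=\mathbf 1[i\le t]$.

Let $K'\in[8K,16K)$ be a power of two. For $r=1,2,4,\dots,K'$ we choose a polynomial $\chi_r$ of degree less than $r$, with values in $[0,1]$ on $\{1,\dots,K'\}$, such that
$$\sum_{i\le K'}|\chi_r(i)-\chi^*(i)|\lesssim w_r:=\min\{t,\sqrt{tK}/r\}.\tag{5}$$
For $r\le\sqrt{K/t}$, take $\chi_r=0$. For $r=K'$, interpolate $\chi^*$. In the remaining cases take $\chi_r(i)=\int_{i-1}^i\phi(s/K')\,ds$, where $\phi(p)=\mathbb P(\hat p\le t/K')$ with $b=r-1$. By Lemma 9, the left side of (5) is then
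$$\lesssim\int_0^{K'}\min\Big\{1,\Big(\frac{r|\sqrt s-\sqrt t|}{\sqrt{K'}}\Big)^{-10}\Big\}\,ds\lesssim\frac{\sqrt{tK}}r+\frac K{r^2}\lesssim w_r.$$

Put $\delta_r=\chi_r-\chi_{r/2}$, so that $V^K=\sum_{r=2,4,\dots,K'}\langle\delta_r,\zeta\rangle$. On $\{1,\dots,K'\}$ we have $\|\delta_r\|_\infty\le1$ and $\|\delta_r\|_1\lesssim w_r$. Hence $\|\delta_r\|_{8/7}\lesssim w_r^{7/8}$.

**Approximating one term.** Let $\Gamma$ be a large absolute constant, and set
$$e_{K,r}=w_r^{7/8}K^{-3/8}\sqrt r/j.$$
If $j<\Gamma\sqrt{Kr}$, approximate $\langle\delta_r,\zeta\rangle$ by $0$. By Hölder's inequality, the error is $\lesssim w_r^{7/8}K^{-7/8}\lesssim e_{K,r}$.

Otherwise, take independent noisy copies with $b=\lfloor j/\sqrt r\rfloor$, and let $\xi_x=\ell(\hat p_x)$. The polynomial $\psi(m)=\sum_{i=1}^m\delta_r(i)$ has degree at most $r$, is bounded by $K'$ on $\{0,\dots,r\}$, and satisfies
$$\mathbb E\langle\delta_r,\xi\rangle=\int_{1/K}^{2/K}\mathbb E\,\psi\big(\#\{x:\hat p_x>\theta\}\big)\,d\theta.$$
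By Lemma 10, this is within $O(2^{-j})$ of a polynomial of degree at most $14j$. We show that it is also within $O(e_{K,r})$ of $\langle\delta_r,\zeta\rangle$.

Call $x$ *light* if $p_x<1/(4K)$. At most $4K$ secrets are not light. Light secrets have $\zeta_x=0$. By (2), the expected number of them with $\xi_x>0$ is $\mu\lesssim K\rho$, where $\rho=(\sqrt K/b)^8\le(2/\Gamma)^8$. Since $\ell$ is $O(K^{-1/2})$-Lipschitz as a function of $\sqrt p$,
$$\mathbb E\|\xi-\zeta\|_8^8\lesssim K\cdot K^{-4}b^{-8}+\mu K^{-8}\lesssim K^{-3}b^{-8}.$$
Sorting does not increase $\ell_8$ distances. By Hölder's inequality, the indices $i\le K'$ therefore contribute $O(e_{K,r})$.

For $i>K'$ we have $\zeta_{(i)}=0$, and Newton's formula gives $|\delta_r(i)|\le3^i$. The event $\xi_{(i)}>0$ requires at least $m=\lceil i/2\rceil\ge4K$ light secrets with $\xi_x>0$. Its probability is at most $(e\mu/m)^m\le(O(\rho))^{i/2}$. For large $\Gamma$, these indices contribute
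$$\lesssim\rho\,2^{-K'}\le2^{-8K}\sqrt K/b\lesssim e_{K,r},$$
where the last step uses $w_r\gtrsim K^{-1/2}$.

**Summation.** As $r$ doubles, $e_{K,r}$ increases geometrically up to $r\asymp\sqrt{K/t}$ and then decreases geometrically. Therefore
$$\sum_K\sum_re_{K,r}\lesssim\frac{\sqrt t}j\sum_K(t/K)^{1/8}\lesssim\frac{\sqrt t}j.$$
Only $O(\ln^2j)$ pairs $(K,r)$ satisfy $j\ge\Gamma\sqrt{Kr}$. Their additional errors $O(2^{-j})$ sum to $O(1/j)$. $\square$

### C.2 Proof of Theorem 4 and of the lower bound in Corollary 6

The upper bound in Theorem 4 follows from Theorem 1, Proposition 3 and $L\le2\sqrt n$. For bounded $k$, the lower bound follows from Theorem 1, since $E_0\ge\frac14$. Assume that $k$ is large, and put $N=\lceil640\ln k\rceil$ and $\Lambda=N/20$.

**Lemma 12.** *For $1/N\le\lambda\le\Lambda/2$, there are distributions $\mu_0,\mu_1$ on $[0,\Lambda]$ with equal moments up to degree $N$ and mean at most $\lambda$, under which the means of $|m-\lambda|$ differ by $\gtrsim\beta:=\sqrt{\lambda/N}$.*

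*Proof.* Let $\delta$ be the least number for which some polynomial $Q$ of degree at most $N$ satisfies
$$\big|Q(m)-|m-\lambda|\big|\le\delta(1+m/\lambda)\quad\text{on }[0,\Lambda].$$
Duality gives a signed measure $\omega$ that annihilates the polynomials of degree at most $N$, with $\int(1+m/\lambda)\,d|\omega|=1$ and $\int|m-\lambda|\,d\omega=\delta$. Complete its two parts with equal atoms at $0$. It remains to show that $\delta\gtrsim\beta$. We may assume $\delta\le\beta$, and we note that $1/N\le\beta\le\lambda$.

Substitute $m=(\sqrt\lambda+v)^2$, where $|\sqrt\lambda+v|\le\sqrt\Lambda$. Then $|Q(m)|\le2\sqrt\lambda|v|+3v^2+3\beta$. Let $D\in\{N,N+1\}$ be odd, and put
$$B(v)=\big(T_D(w)/(Dw)\big)^2,\qquad w=v/(2\sqrt\Lambda).$$
This even polynomial satisfies $B(0)=1$ and $B(v)\le\min\{1,1/(Nv^2)\}$. Also $B(v)\ge\frac12$ for $|v|\le c/\sqrt N$.

The product $QB$ has degree at most $4N$ in $v$ and is bounded by $8\beta$. Two applications of Bernstein's inequality bound its second derivative by $O(N\beta)$ where $|\sqrt\lambda+v|\le0.9\sqrt\Lambda$.

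For small $\eta$, its central second difference at $0$ with step $\eta/\sqrt N$ is thus $O(\eta^2\beta)$. By the approximation property of $Q$, the same difference is at least $2\eta\beta-O(\delta)$. Taking $\eta$ to be a small constant gives $\delta\gtrsim\beta$. $\square$

Let $r=\min\{t,L^2\}$, $\bar n=L^2k/\ln k$ and $\lambda=4\bar n/(rk)$. Then $4/\ln k\le\lambda\le16\ln k$, so Lemma 12 applies.

Among the $2t$ secrets in the support of $\pi$, at least $t$ have $q_x\le1/t$. Form $r$ disjoint groups of $\lfloor t/r\rfloor$ such secrets. Under prior $b$, draw independently for each group
$$u=(m_1,\dots,m_{k-1},k\lambda),\qquad m_y\ \text{i.i.d. from }\mu_b,$$
and give all its members the row $u/|u|$. The mean $z=\mathbb E|u|\in[k\lambda,2k\lambda]$ does not depend on $b$. Give every other secret the row $u^\circ/z$, where $u^\circ=(\lambda,\dots,\lambda,z-(k-1)\lambda)$.

At least $t$ secrets in the support have the row $u^\circ/z$, and at most $t$ do not. Therefore
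$$V_t(\pi,C)=\frac12+\frac{\lfloor t/r\rfloor}{4t}\sum_{\text{groups}}\Big\|\frac u{|u|}-\frac{u^\circ}z\Big\|_1.$$
Each norm is within $\big||u|-z\big|/z$ of $\|u-u^\circ\|_1/z$. Its mean absolute deviation from $\mathbb E\|u-u^\circ\|_1/z$ is thus $O(\Lambda/(\lambda\sqrt k))=o(1/L)$. By Lemma 12, the two resulting centres of $V_t(\pi,C)$ differ by $\gtrsim\beta/\lambda\asymp\sqrt r/L$.

By Chebyshev's inequality, with probability $1-O(r^2/\bar n)=1-o(1)$, every group is queried at most $2\bar n/r$ times and its count vector $\mathrm{Poi}(u)$ has total at least $2\bar n/r$. These counts can then simulate the data. By Lemma 8, the two data laws are at distance at most $rke^{-N/2}+o(1)=o(1)$. The error is therefore $\gtrsim\sqrt r/L=\min\{1,\sqrt t/L\}$.

For adaptive queries, use the same construction with $r=1$ and any group of $t$ secrets in the support. The bound on the number of queries to the group is automatic, and the error is $\gtrsim1/L$. $\square$

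## D Pre-processing

### D.1 Proof of Theorem 5

Fix a column $u=(\pi_xC_{xy})_x$, and let $u_S$ be $u$ with its entries outside $S$ set to zero. Put
$$Z(\theta)=\#\{x:u_x>\theta\},\qquad Z'(\theta)=\tfrac ts\,\#\{x\in S:u_x>\theta\}.$$
Then
$$|u|-V_t(u)=\int_0^\infty(Z-t)_+\,d\theta,\qquad\tfrac ts\big(|u_S|-V_s(u_S)\big)=\int_0^\infty(Z'-t)_+\,d\theta.$$
The variable $Z'$ has mean $Z$ and variance at most $Zt/s$.

- If $Z\ge t/2$, then $\mathbb E|(Z'-t)_+-(Z-t)_+|\le\sqrt{Zt/s}\le Z\sqrt{2/s}$.
- If $Z<t/2$, then $(Z-t)_+=0$ and $(Z'-t)_+\le(Z'-Z)^2/(4(t-Z))$. The same expectation is at most $Z/(2s)$.

Integrating over $\theta$ bounds the expected discrepancy of this column by $|u|\sqrt{2/s}$. The column masses sum to $1$, which proves the theorem. $\square$

### D.2 Proof of Proposition 7

We use Assouad's method [17]. Assume that $k$ is even, leaving one output unused otherwise. Label the secrets $(i,a)$ and the outputs $(l,b)$, with $i\le t$, $l\le k/2$ and $a,b\in\{\pm1\}$. For independent uniform signs $\sigma_{il}$ and $0<\delta\le\frac12$, let
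$$C_{(i,a),(l,b)}=(1+\delta ab\,\sigma_{il})/k.$$
Then $V_t(\pi,C)=(1+\delta)/2$. Every rule $f$ satisfies
$$V(f)=\frac12+\frac\delta{2tk}\sum_{i,l}\phi_{il}(f)\,\sigma_{il},\qquad|\phi_{il}(f)|\le2.$$
Hence $\mathbb EV(f)\le\frac12+\frac\delta2\tau$, where $\tau$ is the average, over $\sigma$, $i$ and $l$, of the total variation distance between the transcript laws before and after flipping $\sigma_{il}$.

This flip contributes $O(\delta^2/k)$ to the Kullback–Leibler divergence for each query to $(i,\pm1)$, and nothing for other queries. The chain rule, Pinsker's inequality and Jensen's inequality give $\tau\lesssim\delta\sqrt{n/(tk)}$. With $\delta=c\min\{1,\sqrt{tk/n}\}$ we have $\tau\le\frac12$, so the expected shortfall is at least $\delta/4$ for some $\sigma$. $\square$
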